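# Elastic net sparse PCA as a factor rotation: What it identifies in strong factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse PCA is used to obtain factors that can be interpreted one by one, but the theory of its elastic net version (SPCA) only concerns their span. We determine which individual factors SPCA estimates. The factors are strong and fixed in number, $N=O(T)$, the $\ell_1$ penalty $\kappa_1$ is positive and $o(\sqrt N)$, and the ridge penalty is $o(N)$ and bounded away from zero. We prove that SPCA is asymptotically an orthogonal rotation of the principal eigenvectors. It can therefore identify the factors only if the columns of the loading matrix are asymptotically orthogonal. Under regularity conditions that depend on the penalty, we derive the limiting rotation criterion, with two consequences for the global minimizer. With nonnegative loadings, it identifies the factors if and only if almost every series loads on at most one factor, whatever the factor correlations. With i.i.d., symmetric, bounded and sufficiently sparse loadings, small penalties recover the true factors, but fixed penalties select a Hadamard mixture of all of them whenever one exists. We also show that the usual algorithm needs at least of order $\sqrt N/\kappa_1$ iterations to move away from PCA.

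**JEL classification:** C32, C38, C55.

**Keywords:** factor model, identification, sparse PCA, factor rotation, simple structure.

## 1 Introduction

A large panel determines the space spanned by its common factors. Applied work usually needs more: a European business cycle, a housing factor, a credit factor. The SPCA estimator of Zou, Hastie, and Tibshirani (2006) chooses a basis of the factor space by adding an elastic net penalty to PCA, and the zeros that it produces are read as the economic content of each factor. Despois and Doz (2022) find that it recovers block structures in simulations, and that it gives nearly the same factors as classical rotations in two macroeconomic datasets.

The available theory does not explain these findings. Despois and Doz (2022) prove that SPCA estimates the factor space when $\kappa_1=O(1/\sqrt N)$, following a result of Kristensen (2017) for another sparse PCA algorithm. Zhang, Yang, and Xue (2023) prove convergence of the algorithm to a stationary point and obtain rates for the principal subspace in a sparse spiked model. These consistency results would hold equally for any rotation of the estimates. They do not say whether the first SPCA factor is one of the true factors or a mixture of all of them.

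This paper answers that question for strong factors, with $N=O(T)$ and a wide range of penalties (Assumption 3). We obtain four results.

First, SPCA is itself a factor rotation. It rotates the principal eigenvectors by an orthogonal matrix that approximately minimizes an explicit criterion. The limit of this criterion is governed by $\theta_N=\kappa_1\sqrt N/(2\kappa_2)$, where $\kappa_2$ is the ridge penalty. When $\theta_N\to0$, it is the $\ell_1$ norm of the rotated loadings. When $\theta_N\to\infty$ and the loadings are bounded, it depends only on their convex hull. We also derive the intermediate criterion, for a large ridge penalty or for cross-sectionally uncorrelated idiosyncratic components.

Second, SPCA can identify the individual factors only if the loading vectors are asymptotically orthogonal. No tuning in our range removes this restriction. Factor correlations, on the other hand, play no role. Under the regularity conditions for the limiting criterion, the global minimizer identifies arbitrarily correlated factors when there is perfect simple structure. For bounded $\theta_N$, it also does so in two classes of overlapping loadings.

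Third, a larger sparsity penalty can produce a denser structure. For i.i.d., symmetric, bounded and sufficiently sparse loadings, the true structure minimizes the criterion when $\theta_N\to0$ and maximizes it when $\theta_N\to\infty$. If a Hadamard matrix of the right order exists, each estimated factor then mixes all the true factors equally, although the estimated weights look like a simple structure.

Fourth, one iteration of the algorithm turns the factors by an angle $O_P(\kappa_1/\sqrt N)$. This bound gives the exact time scale in a two-factor example.

Several earlier ideas are related. Orthogonal rotation of eigenvectors goes back to Harris and Kaiser (1964); see also Kiers and ten Berge (1994). Hu et al. (2016) and Chen and Rohe (2024) design sparse PCA methods that contain a rotation step. For fixed $N$, penalized likelihood approaches a rotation as the penalty vanishes (Hirose and Yamamoto, 2015; Liu et al., 2023), and our case $\theta_N\to0$ is an analogue of this fact. To our knowledge, the criteria for the other regimes are new. Our proof of identification extends the concavity argument of Jennrich (2004) for perfect simple structure. Rohe and Zeng (2023), Freyaldenhoven (2025), and Cui et al. (2026) give guarantees for explicit rotation criteria. Camacho et al. (2020) and Pelger and Xiong (2022) stress that sparse weights differ from loadings.

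Section 2 sets out the framework and Section 3 states the results. Section 4 relates them to earlier simulations and applications, and Section 5 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. The basis vectors of $\mathbb R^r$ are $\iota_1,\dots,\iota_r$. The set of $r\times r$ orthogonal matrices is $\mathbb O$, and $\mathbb S\subset\mathbb O$ is the set of signed permutations. For a matrix $Y$ with $T$ rows, $Y^\circ$ is $Y$ with each column rescaled to squared norm $T$.

## 2 Econometric framework

### 2.1 Factor model

The $T\times N$ data matrix is
$$X=F\Lambda'+e,$$
with a fixed, known number $r\ge2$ of factors, and $N,T\to\infty$. The rows $\lambda_i'$ of $\Lambda$ are nonrandom, or are conditioned on.

**Assumption 1.** $F'F/T\to_P\Phi$, a positive definite correlation matrix. $K_N=\Lambda'\Lambda/N\to K$, a positive definite matrix. $\|e\|^2/T=O_P(1)$.

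The last condition allows weak serial and cross-sectional dependence, and in effect requires $N=O(T)$.

**Assumption 2.** The empirical distribution of $z_i=K_N^{-1/2}\lambda_i$ converges weakly to the law of a random vector $z$ with $Ezz'=I_r$.

Thus $\lambda=K^{1/2}z$ represents a typical row of $\Lambda$, and $K=E\lambda\lambda'$. The model has *perfect simple structure* if $\lambda$ has at most one nonzero coordinate almost surely. An estimator $\widetilde F$ *identifies the factors* if
$$\min_{J\in\mathbb S}\frac1T\|\widetilde F-FJ\|_F^2\to_P0 .$$

### 2.2 Principal components and their rotations

Let $S=X'X/T$, with eigenvalues $d_1\ge d_2\ge\dots$, and let $\widehat P$ contain its first $r$ normalized eigenvectors. The matrix $P=\Lambda K_N^{-1/2}/\sqrt N$ has orthonormal columns. To fix a basis, we let $U$ be the matrix closest to $P$ among the $\widehat PO$, $O\in\mathbb O$.

For $M\in\mathbb O$, the rotated eigenvectors $UM$ give factors $(XUM)^\circ$, which are close to $(FK_N^{1/2}M)^\circ$. These factors are in general correlated, while their loadings are orthogonal. This is the family of rotations of Harris and Kaiser (1964).

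### 2.3 Sparse principal component analysis

SPCA solves, over $N\times r$ matrices,
$$\min_{A,B}\ \frac1T\|X-XBA'\|_F^2+\kappa_1\|B\|_1+\kappa_2\|B\|_F^2\quad\text{s.t. }A'A=I_r, \tag{1}$$
and estimates the factors by $\widetilde F=(XB)^\circ$.

The algorithm starts from $A_1=UM_1$ for some $M_1\in\mathbb O$, the usual choice being $A_1=\widehat P$. Given $A_k$, the matrix $B_k$ minimizes (1) over $B$. Then $A_{k+1}$ is the polar factor of $SB_k$, which minimizes (1) over $A$.

An *SPCA output* is either a global minimizer $(\widehat A,\widehat B)$ or any iterate $(A_k,B_k)$. We write $M(A)\in\mathbb O$ for the polar factor of $U'A$, and set $\widehat M=M(\widehat A)$ and $M_k=M(A_k)$.

**Assumption 3.** $\kappa_1>0$ and $\kappa_1=o_P(\sqrt N)$. $\kappa_2$ is bounded away from zero and $\kappa_2=o_P(N)$.

The penalties may depend on the data. We set
$$\theta_N=\frac{\kappa_1\sqrt N}{2\kappa_2},\qquad \varepsilon_N=\frac{\kappa_1\sqrt N+\kappa_2}{N}\to_P0 .$$
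For fixed $\kappa_2$, the condition $\kappa_1=O(1/\sqrt N)$ means that $\theta_N$ is bounded. Fixed values of both penalties give $\theta_N\to\infty$.

## 3 What sparse PCA estimates

### 3.1 The rotation

For $m\in\mathbb R^r$ and $M=(m_1,\dots,m_r)\in\mathbb O$, define
$$\widehat q(m)=\min_{\delta:\,U'\delta=0}\left\{\frac{\|Um+\delta\|_1}{\sqrt N}+\frac{\delta'(S+\kappa_2I_N)\delta}{\kappa_1\sqrt N}\right\},\qquad \widehat Q(M)=\sum_{j=1}^r\widehat q(m_j). \tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 3:*

*(i) Uniformly over all SPCA outputs $(A,B)$, with $M=M(A)$,*
$$\frac1T\big\|\widetilde F-(FK_N^{1/2}M)^\circ\big\|_F^2=O_P(\varepsilon_N).$$

*(ii) Every global minimizer satisfies $\widehat Q(\widehat M)\le\min_{\mathbb O}\widehat Q+O_P(\varepsilon_N)$.*

*Proof.* See Appendix A.1. □

The important point in (i) is that $M$ is orthogonal. Part (ii) says how it is chosen. The term $\delta$ in (2) lets SPCA change the weights of a factor while hardly changing the factor itself. This is why the criterion differs from the $\ell_1$ norm of the loadings.

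### 3.2 The limiting criterion

Suppose that $\theta_N\to_P\theta\in[0,\infty]$. The case $\theta=0$ needs no further assumption. Each of the other two cases needs one.

**Assumption 4** (used only if $0<\theta<\infty$). One of the following holds.

1. $\kappa_2\to\infty$. We then set $\nu=0$.
2. $\kappa_2$ is fixed, and $\|e'e/T-\operatorname{diag}(\sigma_i^2)\|+\|F'e/T\|\to_P0$ for bounded $\sigma_i^2$. The empirical distribution of $(z_i,\sigma_i^2/\kappa_2)$ converges weakly to the law of a pair $(z,\nu)$.

The second alternative in effect requires $N/T\to0$. Section 3.6 treats fixed $\kappa_2$ with $N$ proportional to $T$.

**Assumption 5** (used only if $\theta=\infty$). The support $\mathcal Z$ of $z$ is compact, $\max_i\operatorname{dist}(z_i,\mathcal Z)\to0$, and $\max_i\|F'e_i\|/T\to_P0$, where $e_i$ is the $i$th column of $e$.

Define
$$q_0(m)=E|m'z|,$$
$$q_\theta(m)=\min_{\delta:\,E[z\delta]=0}\Big\{E|m'z+\delta|+\frac{E[(1+\nu)\delta^2]}{2\theta}\Big\},\quad 0<\theta<\infty, \tag{3}$$
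$$q_\infty(m)=\min\{c\ge0:\ m\in c\cdot\operatorname{conv}(\mathcal Z\cup-\mathcal Z)\}.$$
In (3), $\delta$ ranges over square integrable functions of $(z,\nu)$. Let $Q_\theta(M)=\sum_jq_\theta(m_j)$, and let $\mathbb M_\theta$ be its set of minimizers in $\mathbb O$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\theta_N\to_P\theta$, together with Assumption 4 or 5 as required. Then $\widehat q\to_Pq_\theta$ uniformly on bounded sets, and $\operatorname{dist}(\widehat M,\mathbb M_\theta)\to_P0$.*

*Proof.* See Appendix A.2. □

The norm $q_\infty$ depends on the loadings only through their extreme points. With fixed penalties, the frequency of zero loadings has no direct effect on the limiting criterion.

### 3.3 Identification

Let $g\sim\mathcal N(0,I_r)$. We consider three classes of loadings. In each of them $K$ is diagonal.

- **(a) Perfect simple structure.**
- **(b) Gaussian spike and slab.** $\lambda_k=\xi_kg_k$, where $\xi_k\ge0$, $g$ is independent of $(\xi,\nu)$, and $P(\xi_k>0,\xi_l=0)>0$ for all $k\ne l$. The $\xi_k$ may be dependent and have different laws.
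- **(c) Balanced clusters with Gaussian cross-loadings.** $\lambda=w+\varsigma g$, where $\varsigma\ge0$ and $w,g,\nu$ are independent. The vector $w$ has at most one nonzero coordinate, and the $|w_k|$ have a common law that is not concentrated at zero.

**Theorem 3.** *Let Assumptions 1 and 3 hold.*

*(i) If $K$ is not diagonal, there is $c>0$ such that, with probability tending to one, every SPCA output satisfies $\min_{J\in\mathbb S}\|\widetilde F-FJ\|_F^2/T\ge c$.*

*(ii) Let $K$ be diagonal and let the conditions of Theorem 2 hold. The global minimizer identifies the factors if $\mathbb M_\theta=\mathbb S$, and fails to do so if $I_r\notin\mathbb M_\theta$.*

*(iii) Under the conditions of Theorem 2, $\mathbb M_\theta=\mathbb S$ in class (a) for every $\theta\in[0,\infty]$, and in classes (b) and (c) for every $\theta<\infty$. The global minimizer then identifies the factors, whatever $\Phi$.*

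*Proof.* See Appendix A.3. □

For nonnegative loadings, $K_{kl}=E\lambda_k\lambda_l$ vanishes only if $\lambda_k\lambda_l=0$ almost surely. Parts (i) and (iii) then give a complete answer.

**Corollary 1.** *If the loadings are nonnegative and the conditions of Theorem 2 hold, the global minimizer of SPCA identifies the factors if and only if the model has perfect simple structure.*

### 3.4 A larger penalty can select the densest rotation

Let $\mathbb H$ be the set of $M\in\mathbb O$ whose entries all equal $\pm1/\sqrt r$. It is nonempty when a Hadamard matrix of order $r$ exists, for instance when $r=2,4,8$.

**Theorem 4.** *Let Assumptions 1–3 and 5 hold. Suppose that the coordinates of $\lambda$ are i.i.d., symmetric, and nonzero with probability $p$, where $(1-p)^{r-1}>1/2$. Let $\alpha$ be the essential supremum of $|z_1|$, the first coordinate of $z$ in absolute value.*

*(i) If $\theta_N\to_P0$, the global minimizer identifies the factors.*

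*(ii) $\mathbb S$ is the set of global maximizers of $Q_\infty$.*

*(iii) If $\theta_N\to_P\infty$ and $\mathbb H\ne\emptyset$, then $\operatorname{dist}(\widehat M,\mathbb H)\to_P0$. Moreover, for each $\eta>0$, the series whose $z_i$ is farther than $\eta$ from both $\pm\alpha\operatorname{sign}(\widehat m_j)$ carry a share $o_P(1)$ of $\|\widehat b_j\|_1$, where $\widehat b_j$ is the $j$th column of $\widehat B$.*

*Proof.* See Appendix A.4. □

In (iii), the weights concentrate on $r$ disjoint groups of series, one per estimated factor. The output therefore looks like a perfect simple structure. Yet every series in these groups loads on all the true factors, and every estimated factor is an equally weighted signed sum of all the true factors. This happens however small $p$ is.

Part (iii) holds along every admissible sequence $\theta_N\to\infty$. By a diagonal argument, $\widehat M$ is also arbitrarily close to $\mathbb H$, with arbitrarily high limiting probability, when $\theta_N$ equals a large enough constant. The failure thus occurs within the range $\kappa_1=O(1/\sqrt N)$.

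### 3.5 The algorithm

Call $M\in\mathbb O$ *stationary* if $M'G$ is symmetric for some matrix $G$ whose $j$th column is a subgradient of $q_\theta$ at $m_j$. Let $n_N=\sqrt N/\kappa_1$.

**Theorem 5.** *Let Assumptions 1 and 3 hold.*

*(i) $\sup_k\|M_{k+1}-M_k\|=O_P(1/n_N)$. In particular, after $o_P(n_N)$ iterations from $A_1=\widehat P$, the SPCA factors are asymptotically equal to the PCA factors.*

*(ii) Let the conditions of Theorem 2 hold. Suppose that $Q_\theta(M_1)\le\bar Q+o_P(1)$ for a constant $\bar Q$, and that every stationary point with $Q_\theta\le\bar Q$ belongs to $\mathbb M_\theta$. If $k_N/n_N\to_P\infty$, then $\sup_{k\ge k_N}\operatorname{dist}(M_k,\mathbb M_\theta)\to_P0$.*

*Proof.* See Appendix A.5. □

Take $r=2$, perfect simple structure, and $\theta\in\{0,\infty\}$. For a rotation of angle $\vartheta$, $Q_\theta$ is proportional to $|\cos\vartheta|+|\sin\vartheta|$. The PCA start converges, up to signs, to the eigenvectors of $K^{1/2}\Phi K^{1/2}$. If $K_{11}\ne K_{22}$ and $\Phi_{12}\ne0$, this limit is neither a minimizer nor a maximizer of $Q_\theta$, and both parts apply. The algorithm then fails after $o(n_N)$ iterations and succeeds after any number of larger order than $n_N$. For $\kappa_1$ of order $1/\sqrt N$, $n_N$ is of order $N$.

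### 3.6 Panels with $N$ proportional to $T$

With fixed $\kappa_2$, finite $\theta>0$ and $N/T$ not small, sampling noise enters the limiting criterion. For a random variable $\delta$, write $\|\delta\|_2=(E\delta^2)^{1/2}$.

**Proposition 1.** *Let Assumptions 1–3 hold, with $\kappa_2$ fixed, $\theta_N\to_P\theta\in(0,\infty)$, and $N/T\to\gamma\in(0,\infty)$. Suppose that the $e_{it}$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $F$. Let $\nu=\sigma^2/\kappa_2$, and let $\zeta\sim\mathcal N(0,1)$ be independent of $z$. Then the conclusions of Theorem 2 hold with $q_\theta$ replaced by*
$$q(m)=\min_{\delta:\,E[z\delta]=0}\Big\{E|m'z+\delta|+\frac{\|\delta\|_2^2+\nu\big(\|\delta\|_2-\sqrt\gamma\,E[\zeta\delta]\big)_+^2}{2\theta}\Big\}, \tag{4}$$
*where $\delta$ is a function of $(z,\zeta)$. In classes (b) and (c), the global minimizer identifies the factors, whatever $\Phi$.*

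*Proof.* See Appendix A.6. □

## 4 Implications for simulations and applications

**Simulations.** Before any standardization, the block designs of Despois and Doz (2022) belong to class (c), where SPCA can identify correlated factors.

Quartimin behaves differently in these designs. Replace $\Lambda$ by $\Lambda(I_r+\Omega)$ with $\Omega$ small. To first order, unit factor variances require $\Omega_{kk}=-\sum_{j\ne k}\Omega_{kj}\Phi_{jk}$. The population criterion $\sum_{k\ne l}E\lambda_k^2\lambda_l^2$ changes by $4\sum_k\Omega_{kk}\sum_{l\ne k}E\lambda_k^2\lambda_l^2$. The true structure is therefore not stationary for quartimin when $\varsigma>0$ and $\Phi\ne I_r$.

This agrees with their Table 4. With cross-loadings and a true correlation of $-0.4$, quartimin gives between $-0.21$ and $-0.23$, and SPCA between $-0.29$ and $-0.36$.

**Applications.** Their tuned penalties give $\theta_N\approx2.9$ for international business cycles and $\theta_N\approx0.9$ for the US economy. Both are intermediate values, so neither limiting extreme should be read literally there.

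Theorem 3(i), however, holds at every value of $\theta_N$. Suppose that countries load positively on a world factor and on regional factors. Then $K$ is not diagonal, and SPCA cannot return this structure. Finding only regional factors with SPCA is thus not by itself evidence against a world factor.

## 5 Conclusions

In a strong factor model, SPCA asymptotically chooses among the orthogonal rotations of the principal eigenvectors. It can handle correlated factors, but it requires orthogonal loading vectors. For bounded loadings, its criterion rewards small loadings when $\theta_N\to0$ and reflects only the extreme series when $\theta_N\to\infty$. A sparse output is therefore not sufficient evidence that the true structure has been found.

Some cases remain open. For fixed $\kappa_2$, finite $\theta>0$ and cross-correlated idiosyncratic components, we only have the sample criterion (2). Proposition 1 does not cover unbalanced perfect simple structures. Unbounded loadings with $\theta=\infty$ need a finer expansion. Finally, our guarantee for the algorithm rests on a condition on stationary points that we do not verify in general.

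## A Proofs

### Preliminary results and notations

Except in A.6, the arguments are deterministic. We take any sequence of samples along which the $O_P$ and $o_P$ statements of the assumptions hold as $O$ and $o$, which suffices for the conclusions in probability. The positive constants $c,C$ do not depend on $N$ or on the iteration.

We denote:

- $\Pi=I_N-UU'$, $D=U'SU$, and $\tau=\kappa_1\sqrt N/2$;
- $S_\kappa=S+\kappa_2I_N$, $W=SS_\kappa^{-1}$, and $\varphi(x)=x^2/(x+\kappa_2)$;
- $\Pi_F$ the projection on the columns of $F$;
- $f_t(x)=(|x|-t)_+^2$ and $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$.

**Lemma 1 (PCA properties).**

*(i) $d_1,\dots,d_r$ are of exact order $N$, $d_{r+1}=O(1)$, and $\|U-P\|=O(N^{-1/2})$. The matrix $V=XU/\sqrt N-FK_N^{1/2}$ satisfies $\|V\|^2=O(T/N)$.*

*(ii) $\|X\Pi-(I_T-\Pi_F)e\Pi\|^2=O(T/N)$.*

*(iii) Under Assumption 5, the rows $\widehat z_i'$ of $\sqrt NU$ satisfy $\max_i\|\widehat z_i-z_i\|\to0$.*

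*Proof.* (i) We have $X=\sqrt NFK_N^{1/2}P'+e$. The first term has rank $r$ with singular values of order $\sqrt{NT}$, and $\|e\|=O(\sqrt T)$. Weyl's inequality gives the eigenvalue bounds. The $\sin\Theta$ theorem of Wedin (1972) gives $\|U-P\|=O(\|e\|/\sqrt{NT})$. Finally, $V=FK_N^{1/2}(P'U-I_r)+eU/\sqrt N$.

(ii) Let $\Pi_X$ be the projection on the columns of $XU$. By (i), $\|\Pi_X-\Pi_F\|=O(N^{-1/2})$. Since $U'S\Pi=0$,
$$X\Pi=(I_T-\Pi_X)F\Lambda'\Pi+(I_T-\Pi_X)e\Pi .$$
The claim follows from $\|(I_T-\Pi_X)F\|=O(\sqrt{T/N})$ and $\|\Lambda'\Pi\|=O(1)$.

(iii) From $U=SUD^{-1}$,
$$\widehat z_i=(D/N)^{-1}(FK_N^{1/2}+V)'(F\lambda_i+e_i)/T .$$
Here $D/N\to K^{1/2}\Phi K^{1/2}$, the $\lambda_i$ are bounded, and $\|e_i\|\le\|e\|$. Hence $\widehat z_i=K^{-1/2}\lambda_i+o(1)$ uniformly in $i$. □

Completing the square in $B$ shows that the objective (1) equals a constant plus $2\tau L(A,B)$, where
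$$L(A,B)=\frac{\Delta(A)}{2\tau}+\frac{\|S_\kappa^{1/2}(B-WA)\|_F^2}{2\tau}+\frac{\|B\|_1}{\sqrt N},\qquad \Delta(A)=\operatorname{tr}\varphi(D)-\operatorname{tr}A'\varphi(S)A. \tag{A1}$$

Let $y=\|\Pi A\|_F$. Then
$$\Delta(A)=\operatorname{tr}\big[\varphi(D)(I_r-U'AA'U)\big]-\operatorname{tr}\big[A'\Pi\varphi(S)\Pi A\big],$$
and $I_r-U'AA'U$ is positive semidefinite with trace $y^2$. Lemma 1(i) and $\kappa_2=o(N)$ give the first part of
$$cNy^2\le\Delta(A)\le CNy^2,\qquad \|A-UM(A)\|_F\le\sqrt2\,y. \tag{A2}$$
The second part follows from $1-x\le1-x^2$, applied to the singular values $x$ of $U'A$.

For $a\in\mathbb R^N$, define
$$\ell(a)=\min_b\Big\{\frac{\|b\|_1}{\sqrt N}+\frac{\|S_\kappa^{1/2}(b-Wa)\|^2}{2\tau}\Big\}.$$
Then $L(A):=\min_BL(A,B)=\Delta(A)/(2\tau)+\sum_j\ell(a_j)$, where the $a_j$ are the columns of $A$.

**Lemma 2.** *The functions $\ell$ and $\widehat q$ are convex and 1-Lipschitz, and $\ell(Um)=\widehat q(m)+O(\varepsilon_N)$ uniformly over bounded $m$. Consequently,*
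$$\Big|L(A)-\frac{\Delta(A)}{2\tau}-\widehat Q(M(A))\Big|\le\sqrt{2r}\,y+C\varepsilon_N. \tag{A3}$$

*Proof.* Both functions are partial minima of jointly convex functions, so they are convex. Taking $b=Wa$ and $\delta=0$ gives $0\le\ell(a)\le\|a\|$ and $0\le\widehat q(m)\le\|m\|$. A convex function bounded above by the norm has subgradients of norm at most one.

Write $b=Ux+\delta$ with $U'\delta=0$, and let $\bar m=D(D+\kappa_2I_r)^{-1}m$. Then
$$\ell(Um)=\min_x\Big\{\widehat q(x)+\frac{(x-\bar m)'(D+\kappa_2I_r)(x-\bar m)}{2\tau}\Big\}.$$
Since $\widehat q$ is 1-Lipschitz, this lies between $\widehat q(\bar m)-\tau/(2d_r)$ and $\widehat q(\bar m)$. Also, $\|\bar m-m\|\le\kappa_2\|m\|/d_r$. This proves the approximation, and (A3) follows from (A2). □

### A.1 Proof of Theorem 1

For $M\in\mathbb O$, $\Delta(UM)=0$, so $L(UM)\le r$. The algorithm never increases $L$. Hence every output satisfies $L(A,B)\le r$. The three terms of (A1) are nonnegative, so
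$$y^2\le C\tau/N,\qquad\|S_\kappa^{1/2}(B-WA)\|_F^2\le2r\tau. \tag{A4}$$

(i) Let $M=M(A)$ and write
$$B-UM=(B-WA)+(W-I_N)A+(A-UM).$$
We have $\|S^{1/2}(I_N-W)\|^2\le\kappa_2/4$ and $\|S\|=O(N)$. With (A2) and (A4), this gives
$$\|S^{1/2}(B-UM)\|_F^2=O(\tau+\kappa_2)=O(N\varepsilon_N). \tag{A5}$$
By Lemma 1(i), $\|XB/\sqrt N-FK_N^{1/2}M\|_F^2=O(T\varepsilon_N)$. The columns of $FK_N^{1/2}M$ have squared norms of order $T$, so normalization preserves this bound.

(ii) By (A2) and (A3),
$$L(\widehat A)\ge\widehat Q(\widehat M)+\frac{cNy^2}{2\tau}-\sqrt{2r}\,y-C\varepsilon_N\ge\widehat Q(\widehat M)-O(\varepsilon_N).$$
For every $M\in\mathbb O$, we also have $L(\widehat A)\le L(UM)\le\widehat Q(M)+C\varepsilon_N$. □

### A.2 Proof of Theorem 2

Since $\widehat q$ is 1-Lipschitz, it suffices to prove pointwise convergence. The statement on $\widehat M$ then follows from Theorem 1(ii) and the compactness of $\mathbb O$.

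The $z_i$ have empirical second moment $I_r=Ezz'$. Empirical averages of continuous functions with at most quadratic growth therefore converge.

**Case $\theta=0$.** We have $\|\delta\|_1/\sqrt N\le\|\delta\|$, and the quadratic term in (2) is at least $\|\delta\|^2/(2\theta_N)$. Hence
$$\frac{\|Um\|_1}{\sqrt N}-\frac{\theta_N}2\le\widehat q(m)\le\frac{\|Um\|_1}{\sqrt N}.$$
By Lemma 1(i), $\|Um\|_1/\sqrt N=N^{-1}\sum_i|m'z_i|+o(1)\to E|m'z|$.

**Case $0<\theta<\infty$.** We first give a dual form of (3). For scalars $x,a$ and $t>0$,
$$\min_\delta\Big\{|x+\delta|-a\delta+\frac{\delta^2}{2t}\Big\}=ax+\frac{x^2-f_t(x+ta)}{2t}, \tag{A6}$$
and the minimum is attained at $x+\delta=\operatorname{soft}_t(x+ta)$. Let $t=\theta/(1+\nu)$, which is bounded above and away from zero. Taking $x=m'z$ and $a=u'z$ shows that $q_\theta(m)\ge\Gamma(m,u)$ for every $u\in\mathbb R^r$, where
$$\Gamma(m,u)=u'm+E\,\frac{(m'z)^2-f_t\big((m+tu)'z\big)}{2t}.$$
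This function is concave and differentiable in $u$. It tends to $-\infty$ as $\|u\|\to\infty$, because $f_t(x)\ge x^2/2-t^2$. At a maximizer,
$$E\big[z\operatorname{soft}_t((m+tu)'z)\big]=m, \tag{A7}$$
so the minimizer in (A6) is feasible for (3). Thus $q_\theta(m)=\max_u\Gamma(m,u)$.

In (2) we may restrict attention to $\|\delta\|^2\le2\theta_N\|m\|$. Consider such a $\delta$ with $U'\delta=0$. Under Assumption 4.1, $\delta'S\delta/\kappa_2=o(1)$. Under Assumption 4.2, Lemma 1(ii) gives $\delta'S\delta=\sum_i\sigma_i^2\delta_i^2+o(1)$. Both statements are uniform in $\delta$.

Projecting a bounded vector from $U^\perp$ to $P^\perp$, or back, moves it by $o(1)$. Therefore $\widehat q(m)$ is within $o(1)$ of (3) computed under the empirical distribution. The dual form applies to that distribution too. The empirical versions of $\Gamma(m,\cdot)$ are concave and converge pointwise to a function that tends to $-\infty$. Their maxima therefore converge.

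**Case $\theta=\infty$.** Since $\mathcal Z$ spans $\mathbb R^r$, $q_\infty$ is a norm. By Assumption 5 and Lemma 1(iii), $\max_iq_\infty(\widehat z_i)\le1+o(1)$. If $U'b=m$, then $m=\sum_ib_i\widehat z_i/\sqrt N$, so
$$q_\infty(m)\le(1+o(1))\,\|b\|_1/\sqrt N .$$
Hence $\liminf\widehat q(m)\ge q_\infty(m)$.

For the converse, write $m$ as a finite sum $\sum_lc_lx_l$, with $x_l\in\mathcal Z$ and $\sum_l|c_l|=q_\infty(m)$. Fix $\eta>0$. Take bounded continuous functions $\omega_l\ge0$, supported close to $x_l$, with $E\omega_l(z)=1$. If the supports are small enough, $\omega=\sum_lc_l\omega_l$ satisfies
$$E|\omega(z)|\le q_\infty(m),\qquad\|E[z\omega(z)]-m\|\le\eta .$$
Set $b_i=\omega(z_i)/\sqrt N$. Then $\|b\|=O(1)$ and $U'b\to E[z\omega(z)]$. Using $\delta=\Pi b$ in (2) gives $\widehat q(U'b)\le\|b\|_1/\sqrt N+O(1/\theta_N)$. By the Lipschitz property, $\limsup\widehat q(m)\le q_\infty(m)+\eta$. □

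### A.3 Proof of Theorem 3

(i) and (ii). By Theorem 1(i), $\|\widetilde F-F\,\mathcal C(M)\|_F^2/T\to0$ uniformly over outputs, where
$$\mathcal C(M)=K^{1/2}M\,\big[\operatorname{diag}(M'K^{1/2}\Phi K^{1/2}M)\big]^{-1/2}.$$
Suppose that $\mathcal C(M)\in\mathbb S$. Then $K^{1/2}M$ has one nonzero entry in each row and column. Hence $K=(K^{1/2}M)(K^{1/2}M)'$ is diagonal, and $M\in\mathbb S$. Conversely, if $K$ is diagonal and $M\in\mathbb S$, then $\mathcal C(M)=M$.

Since $\mathcal C$ is continuous, $\mathbb O$ is compact and $\Phi$ is positive definite, (i) follows. For diagonal $K$, identification is equivalent to $\operatorname{dist}(\widehat M,\mathbb S)\to0$. As $Q_\theta$ is constant on $\mathbb S$, (ii) follows from Theorem 2.

(iii) Since $K$ is diagonal, $z$ has the same form as $\lambda$, and we keep the letters $\xi,w,\varsigma$ for it. In class (c) we may assume $\varsigma>0$, since otherwise (a) applies.

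Let $m$ be a unit vector with at least two nonzero coordinates. In the rest of this proof, $m_k$ denotes its $k$th coordinate and $s_k=m_k^2$, and $z_k$ denotes the $k$th coordinate of $z$. We show that
$$q_\theta(m)>\sum_ks_k\,q_\theta(\iota_k). \tag{A8}$$
The squares in each row of $M\in\mathbb O$ sum to one. Summing (A8) over the columns of $M$ thus gives $Q_\theta(M)>Q_\theta(I_r)$ for $M\notin\mathbb S$, as required.

**Case $0<\theta<\infty$.** Multiplying $z$ by an independent random sign does not change $\Gamma$. After this change, in all three classes, the law of $(z,\nu)$ is invariant under sign changes of single coordinates of $z$. The concave function $\Gamma(\iota_k,\cdot)$ therefore has a maximizer of the form $v_k\iota_k$. In class (c), symmetry allows the same $v_k$ for all $k$.

By (A7), $E[z_k\operatorname{soft}_t((1+tv_k)z_k)]=1=Ez_k^2$, which forces $v_k>0$. Let $a_k=1+tv_k$, and choose $u_k=m_kv_k$. Since $E[z_kz_l/t]=0$ for $k\ne l$,
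$$q_\theta(m)-\sum_ks_kq_\theta(\iota_k)\ \ge\ E\,\frac{\sum_ks_kf_t(a_kz_k)-f_t\big(\sum_km_ka_kz_k\big)}{2t}. \tag{A9}$$

Integrate out $g$. The numerator becomes $\sum_ks_kh(Y_k)-h(\sum_ks_kY_k)$, with $Y_k$ and $h$ as follows. Here $E_\zeta$ integrates over a standard normal $\zeta$, and $a$ is the common value of the $a_k$ in class (c).

| Class | $Y_k$ | $h(y)$ |
|---|---|---|
| (a) | $a_k^2z_k^2$ | $f_t(\sqrt y)$ |
| (b) | $a_k^2\xi_k^2$ | $E_\zeta f_t(\sqrt y\,\zeta)$ |
| (c) | $w_k^2$ | $E_\zeta f_t(a\sqrt y+a\varsigma\zeta)$ |

Each $h$ is convex:

- In (a), $h'(y)=(1-t/\sqrt y)_+$. So $h$ is convex, and it is not affine on $[0,y]$ when $y>t^2$.
- In (b), $h'(y)=E_\zeta\big[|\zeta|(|\zeta|-t/\sqrt y)_+\big]$ is strictly increasing.
- In (c), $h(y)=\psi(\sqrt y)$, where $\psi$ is even and $\psi''(x)=2a^2P(a|x+\varsigma\zeta|>t)$ is strictly increasing for $x>0$. Hence $\psi'(x)/x$ is strictly increasing, and $h$ is strictly convex.

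By Jensen's inequality, the numerator is nonnegative. Take $k\ne l$ with $s_k,s_l>0$. With positive probability, $Y_l=0<Y_k$. In class (a), (A7) shows that $Y_l=0$ and $Y_k>t^2$ with positive probability. Jensen's inequality is strict on these events, which proves (A8).

**Case $\theta=0$.** Use the same argument with $a_k=1$ and with $f_t$ replaced by $-|\cdot|$. In (a) and (b), $h$ is a positive multiple of $-\sqrt y$. In (c), $\psi(x)=-E_\zeta|x+\varsigma\zeta|$ again has a strictly increasing second derivative for $x>0$. So $h$ is strictly convex in all three classes.

**Case $\theta=\infty$, class (a).** Let $\alpha_k$ be the essential supremum of $|z_k|$. The convex hull has vertices $\pm\alpha_k\iota_k$. Hence $q_\infty(m)=\sum_k|m_k|/\alpha_k$, and (A8) follows. □

### A.4 Proof of Theorem 4

Here $K$ is a multiple of $I_r$, so the coordinates of $z$ are i.i.d. and symmetric.

(i) Let $m$ be a unit vector whose largest coordinate in absolute value is the first, with $x=|m_1|<1$. On $\{z_1\ne0\}$, apply Jensen's inequality to the other coordinates of $z$. On $\{z_1=0\}$, keep only the events where exactly one other coordinate is nonzero. This gives
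$$E|m'z|\ge E|z_1|\Big(x+(1-p)^{r-1}\sum_{k\ge2}|m_k|\Big).$$
Now $\sum_{k\ge2}|m_k|\ge(1-x^2)/x\ge2(1-x)$. Hence $E|m'z|>E|z_1|$, and $\mathbb M_0=\mathbb S$. Apply Theorem 3(ii).

(ii) The convex hull is the cube $[-\alpha,\alpha]^r$, so $q_\infty(m)=\max_k|m_k|/\alpha$. On the unit sphere, this is largest exactly at the $\pm\iota_k$.

(iii) On the unit sphere, $q_\infty$ is smallest exactly when all $|m_k|=1/\sqrt r$. Thus $\mathbb M_\infty=\mathbb H$, with minimum value $\sqrt r/\alpha$. Theorem 2 gives the first claim.

Let $u_j=\operatorname{sign}(\widehat m_j)/(r\alpha)$. By (A5), $U'\widehat B-\widehat M\to0$. Therefore
$$\frac1{\sqrt N}\sum_i\widehat b_{ij}\,u_j'\widehat z_i=u_j'U'\widehat b_j\to\frac1{\alpha\sqrt r}\quad\text{for each }j. \tag{A10}$$
On the other hand, (A1) and (A3) give $\|\widehat B\|_1/\sqrt N\le L(\widehat A)\le\sqrt r/\alpha+o(1)$. Subtracting, and using Lemma 1(iii),
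$$\frac1{\sqrt N}\sum_{i,j}|\widehat b_{ij}|\,\big(1-|u_j'z_i|\big)\le o(1).$$
Uniformly in $i$, $|u_j'z_i|\le1+o(1)$. If $z_i$ is farther than $\eta$ from both $\pm\alpha\operatorname{sign}(\widehat m_j)$, then $|u_j'z_i|\le1-c\eta$ for large $N$. These series thus contribute $o(\sqrt N)$ to $\|\widehat b_j\|_1$, whereas $\|\widehat b_j\|_1\ge c\sqrt N$ by (A10). □

### A.5 Proof of Theorem 5

Let $Y=A^*\Sigma$ be a polar decomposition, with $\Sigma$ symmetric positive definite. For any $A$ with $A'A=I_r$,
$$\operatorname{tr}(A^*-A)'Y=\tfrac12\operatorname{tr}\big[(A^*-A)'(A^*-A)\Sigma\big]\ge\tfrac12\sigma_{\min}(Y)\|A^*-A\|_F^2, \tag{A11}$$
where $\sigma_{\min}$ is the smallest singular value.

The first-order condition for $B_k$ is $S_\kappa(B_k-WA_k)=-\tau Z_k/\sqrt N$, where $Z_k$ is a subgradient of $\|\cdot\|_1$ at $B_k$. Hence
$$SB_k=\varphi(S)A_k-\tau G_k,\qquad G_k=WZ_k/\sqrt N. \tag{A12}$$
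The columns of $G_k$ have norm at most one. They are subgradients of $\ell$ at the columns of $A_k$.

(i) Let $y_k=\|\Pi A_k\|_F$. By (A4), $y_k=o(1)$ uniformly in $k$. So (A12) gives $\sigma_{\min}(SB_k)\ge cN$, and
$$y_{k+1}\le\frac{\varphi(d_{r+1})y_k+\tau\sqrt r}{cN}\le\frac{y_k}2+\frac{C\tau}N .$$
Since $y_1=0$, we obtain $y_k=O(\tau/N)$ uniformly in $k$.

By (A2) and (A12), $\|SB_k-U\varphi(D)M_k\|_F=O(\tau)$. The polar factors of these two matrices are $A_{k+1}$ and $UM_k$. Apply (A11) to each matrix and add the two inequalities:
$$cN\|A_{k+1}-UM_k\|_F^2\le C\tau\,\|A_{k+1}-UM_k\|_F .$$
With (A2), this gives $\|M_{k+1}-M_k\|=O(\tau/N)=O(1/n_N)$. The statement on the factors follows from Theorem 1(i) and Lemma 1(i).

(ii) Since $y_k=O(\tau/N)$, (A2), (A3) and Theorem 2 give
$$L(A_k)=Q_\theta(M_k)+o(1)\quad\text{uniformly in }k. \tag{A13}$$

We use a sufficient decrease argument of the kind in Journée et al. (2010). For fixed $B$, the objective (1) depends on $A$ only through $-2\operatorname{tr}A'SB$. By (A11),
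$$L(A_k)-L(A_{k+1})\ge\frac{cN}{\tau}\|A_{k+1}-A_k\|_F^2 .$$
As $0\le L\le r$, some $j\le k_N$ satisfies
$$\|A_{j+1}-A_j\|_F^2\le\frac{C\tau}{Nk_N}=o(\tau^2/N^2).$$

The matrix $A_{j+1}'SB_j$ is symmetric and $\|SB_j\|=O(N)$. The antisymmetric part of $A_j'SB_j$ is therefore $o(\tau)$. By (A12), that of $A_j'G_j$ is $o(1)$, and so is that of $M_j'U'G_j$.

Let $(M,G)$ be a limit point of $(M_j,U'G_j)$. Then $M'G$ is symmetric. If $a$ is a column of $A_j$ and $\bar g$ is the corresponding column of $G_j$, then
$$\ell(Ux)\ge\ell(a)+\bar g'(Ux-a)\quad\text{for all }x\in\mathbb R^r .$$
By Lemma 2 and Theorem 2, the limit of this inequality says that the columns of $G$ are subgradients of $q_\theta$ at the columns of $M$. So $M$ is stationary.

By (A13) and monotonicity, $Q_\theta(M)\le\bar Q$, and hence $M\in\mathbb M_\theta$. Thus $L(A_j)\to\min Q_\theta$. Using (A13) and monotonicity again, $Q_\theta(M_k)\to\min Q_\theta$ uniformly over $k\ge k_N$. □

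### A.6 Proof of Proposition 1

**Limit.** By Lemma 1(ii) and the projection argument of A.2, $\widehat q(m)$ is within $o_P(1)$ of
$$\min_{P'\delta=0,\ \|\delta\|^2\le2\theta\|m\|}\Big\{\frac{\|Pm+\delta\|_1}{\sqrt N}+\frac{\|\delta\|^2+\nu\|H\delta\|^2/T}{2\theta}\Big\},$$
where $H$ is a $(T-r)\times N$ standard Gaussian matrix. For $C$ large, with probability tending to one, all such $\delta$ satisfy
$$\|H\delta\|^2/T=\max_{\|x\|\le C}\big\{2x'H\delta/\sqrt T-\|x\|^2\big\}.$$

We use the convex Gaussian min-max theorem (Thrampoulidis, Oymak, and Hassibi, 2015). Let $\mathcal V$ be the value of $\min_\delta\max_x\{x'H\delta+\psi(\delta,x)\}$ over compact convex sets, with $\psi$ continuous and convex-concave. Let $\mathcal V^*$ be the value when $x'H\delta$ is replaced by $\|\delta\|\chi'x-\|x\|\sum_i\zeta_i\delta_i$, where $\chi$ and $(\zeta_i)$ are independent standard Gaussian vectors. The theorem states that, for all real $b$ and $\eta>0$,
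$$P(|\mathcal V-b|>\eta)\le2P(|\mathcal V^*-b|\ge\eta).$$

In the auxiliary problem, maximizing over $x$ replaces $\|H\delta\|^2/T$ by $(\|\delta\|\|\chi\|-\sum_i\zeta_i\delta_i)_+^2/T$. Since $\|\chi\|^2/T\to_P1$, the auxiliary value is within $o_P(1)$ of (4) computed under the empirical distribution of $(z_i,\zeta_i)$. This distribution converges in probability to the law of $(z,\zeta)$ in the quadratic Wasserstein distance.

It remains to check that (4) is continuous in this distance, among laws with $Ezz'=I_r$. Couple two such laws at $L^2$ distance $o(1)$. We may let $\delta$ be any variable on the common space, because conditioning on $(z,\zeta)$ preserves the constraint and does not raise the cost. A $\delta$ that is bounded in $L^2$ and feasible for one law becomes feasible for the other after subtracting $z'E[z\delta]$, which is $o(1)$ in $L^2$. The costs then differ by $o(1)$. Hence $\widehat q\to_Pq$.

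**Identification.** We prove (A8) for $q$, with the notation of A.3. Let $\mu(\delta)=\|\delta\|_2-\sqrt\gamma E[\zeta\delta]$. For $u\in\mathbb R^r$ and $\beta\ge0$, define
$$\mathcal L(m,\delta;u,\beta)=E|m'z+\delta|-E[(u'z)\delta]+\frac{\|\delta\|_2^2+\nu\big(2\beta\mu(\delta)-\beta^2\big)}{2\theta}.$$
Since $\mu_+^2\ge2\beta\mu-\beta^2$, we have $q(m)\ge\min_\delta\mathcal L$.

Now $2\beta\|\delta\|_2=\inf_{c>0}(c\|\delta\|_2^2+\beta^2/c)$. Put $t=\theta/(1+\nu c)$ and $\rho=t\nu\sqrt\gamma/\theta$. By (A6), $\min_\delta\mathcal L=\inf_{c>0}\Psi(m,u,\beta,c)$, where
$$\Psi(m,u,\beta,c)=u'm+\frac{\|m\|^2-Ef_t\big((m+tu)'z+\rho\beta\zeta\big)}{2t}+\frac{\nu\beta^2}{2\theta}\Big(\frac1c-1\Big).$$

Let $\delta_k$ solve (4) for $m=\iota_k$. The problem is convex, with a continuous cost and $r$ independent linear constraints. So $\delta_k$ minimizes $\mathcal L$, with value $q(\iota_k)$, for $\beta_k=\mu(\delta_k)_+$ and some multiplier $u$. As in A.3, symmetry and concavity allow $u=v_k\iota_k$, and in class (c) the pair $(v_k,\beta_k)$ does not depend on $k$. Shrinking $z_k+\delta_k$ by a factor $1-\eta$ cannot lower $\mathcal L$. Letting $\eta\downarrow0$ gives $v_k\ge E|z_k+\delta_k|>0$.

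Suppose first that all $\beta_k=0$. Then $q$ agrees at each $\iota_k$ with (3) for $\nu=0$, and it is at least as large elsewhere. So (A8) follows from A.3.

Otherwise, choose $u_k=m_kv_k$ and $\beta^2=\sum_ks_k\beta_k^2$, and let $a_k=1+tv_k$. Then
$$\Psi(m,u,\beta,c)-\sum_ks_k\Psi(\iota_k,v_k\iota_k,\beta_k,c)=\mathcal J(t),$$
where
$$\mathcal J(t)=\frac1{2t}\,E\Big[\sum_ks_kf_t(a_kz_k+\rho\beta_k\zeta)-f_t\Big(\sum_km_ka_kz_k+\rho\beta\zeta\Big)\Big].$$

This is again a Jensen gap, and it is positive for $t\in(0,\theta]$:

- In class (b), take $Y_k=a_k^2\xi_k^2+\rho^2\beta_k^2$. The difference $Y_k-Y_l$ cannot vanish almost surely on both $\{\xi_k>0,\xi_l=0\}$ and $\{\xi_l>0,\xi_k=0\}$.
- In class (c), including $\varsigma=0$, replace $a\varsigma$ in the definition of $h$ by $(a^2\varsigma^2+\rho^2\beta^2)^{1/2}>0$.

Finally, $|f_t(x)-x^2+2t|x||\le t^2$, and the quadratic terms cancel in $\mathcal J$. Hence, as $t\to0$,
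$$\mathcal J(t)\to E|m'z|-\sum_ks_kE|z_k| ,$$
which is positive by the case $\theta=0$ of A.3. Since $\mathcal J$ is continuous, $\inf_{(0,\theta]}\mathcal J>0$.

We have $\Psi(\iota_k,v_k\iota_k,\beta_k,c)\ge q(\iota_k)$ for every $c$. Therefore
$$q(m)\ge\sum_ks_kq(\iota_k)+\inf_{(0,\theta]}\mathcal J .$$
This proves (A8), and identification follows as in A.3. □
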